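# Adaptive Experimentation When No Two Users Are Alike

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of finding a good treatment through encouragements when users differ both in how they respond to an encouragement and in how a treatment affects them. We take the confounded linear bandit model of Zhao, Jun, Fiez and Jain and give each user their own effect vector and their own $d\times d$ first-stage matrix, within operator distance $\tau<1$ of the identity. The learner only has to avoid a treatment that another treatment beats by a margin $\Delta$ *for every user*. For $\Delta\le\tau$, we prove that the minimax sample complexity over all adaptive designs is

$$\left(\frac{1+\tau}{1-\tau}\cdot\frac{1-\Delta}{1+\Delta}\right)^{d}\frac{\log(1/\delta)}{\Delta^2},$$

up to factors polynomial in $d$ and $1/(1-\tau)$. Thus the bias that heterogeneity causes in instrumental variable regression can be removed completely, but reducing its worst case by any fixed fraction takes exponentially many samples. We also determine which populations an encouragement design can describe. For $d\ge2$, exactly one weighting of users by their first stage has an identified average effect vector, and its weight is the reciprocal of the first-stage determinant. An adaptive algorithm finds the best treatment for this population without knowing the first stage.

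## 1 Introduction

In this paper, we study adaptive experiments in which a service can encourage a treatment but cannot impose it. The service may offer incentives for $d$ features, watch how much of each feature a user takes up, and record an outcome. It wants to know which bundle of features would be best if it were given to users directly. Because users choose their own take-up, regressing outcome on take-up is confounded, and the encouragement has to serve as an instrumental variable (IV).

Zhao et al. [1] formalized this task as the confounded pure exploration transductive linear bandit (`CPET-LB`) problem and solved it with polynomially many samples. Their model has one effect vector $\theta$ for all users. As they note, this is a constant treatment effect assumption. It is hard to defend when users select their own treatments, since those who gain more from a feature may also react differently to incentives.

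With one binary treatment and monotone compliance, the assumption can be dropped. IV then estimates a local average treatment effect (LATE) [2], so it finds the better treatment whenever all users agree on which is better. With several treatments, the effect of one leaks into the estimate for another [3, 4], and IV can recommend a treatment that every user ranks last. This raises two questions. Can a better design repair the failure? If so, how many users does the repair take?

**Contributions.** We answer both questions for the linear structural model of [1] with user-specific coefficients and continuously adjustable encouragements.

- We find the exact exponential rate of the minimax sample complexity at every level of heterogeneity and every margin (Theorem 4). The main technical step is the lower bound. We construct a population in which all but an exponentially small fraction of users prefer the same treatment, yet the mean outcome given take-up is exactly zero under every encouragement.
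- We prove a counterpart of the LATE theorem for $d\ge2$ treatments, with a converse (Theorem 1). Weighting users by $1/|\det\Gamma|$ gives an identified average effect, and no other weighting by the first stage does.
- We give an elimination algorithm for an unknown first stage, whose exponential base is also optimal (Theorem 7).

**Related Works.** Appendix A discusses the bandit and econometrics literature and credits the ideas we borrow. The closest results treat one endogenous variable per equation [5, 6] or restrict first-stage heterogeneity [7, 8].

### 1.1 General Problem Formulation

An instance consists of a finite set of treatments $\mathcal W\subset\mathbb R^d$, with $d\ge2$, and a population $P$. A population is a distribution over *types* $U=(\Gamma,\eta,\theta,\varepsilon)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^d\times\mathbb R$, together with an outcome law. At time $t$, the learner uses the past to choose an encouragement $z_t$ with $\|z_t\|\le R$. A new user with an independent, unobserved type $U_t\sim P$ arrives, and the learner observes $(x_t,y_t)$, where

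$$x_t=\Gamma_t^\top z_t+\eta_t,\qquad \mathbb E[y_t\mid U_t,z_t]=x_t^\top\theta_t+\varepsilon_t. \tag{1}$$

The four components of a type may be arbitrarily dependent. Constant $\Gamma$ and $\theta$ give the structural equations of [1].

**Assumption 1.** Given the past, $z_t$ and $U_t$, the outcome $y_t$ has a law that depends only on $(U_t,x_t)$. Almost surely, $\|\eta\|,\|\theta\|,|\varepsilon|\le1$ and $|y|\le2(1+\|x\|)$.

For $\tau\in(0,1)$, let $\mathcal P(\tau)$ be the set of populations that satisfy Assumption 1 and have $\|\Gamma-I\|\le\tau$ almost surely. The identity is only a normalization: a known nominal first stage $\Gamma_0$ is absorbed by treating $\Gamma_0^\top z$ as the encouragement. In this class, the instruments are strong for every user.

**Goal.** Users may disagree about the best treatment, so we use a requirement that does not depend on how their preferences are aggregated.

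**Definition 1.** A treatment $w\in\mathcal W$ is *$\Delta$-dominated* if some other $w'\in\mathcal W$ satisfies $(w'-w)^\top\theta\ge\Delta\|w'-w\|$ for almost every user. An algorithm is *$(\Delta,\delta)$-PAC* on a class of populations if, on each of them, it stops almost surely and returns a $\Delta$-dominated treatment with probability at most $\delta$.

Estimating *any* convex average of the users' effect vectors with error below $\Delta$ achieves this goal. A lower bound for it therefore applies to every such estimand. With $T$ the number of users observed, define

$$N^\star=\sup_{\mathcal W}\ \inf_{(\Delta,\delta)\text{-PAC on }\mathcal P(\tau)}\ \sup_{P\in\mathcal P(\tau)}\mathbb E_P[T].$$

### 1.2 Encouragement Designs with Heterogeneous Users

**Motivating Example.** Let $d=2$, $\mathcal W=\{e_1,-e_1\}$, $\eta=0$ and $\varepsilon=0$. Each user carries a fair sign $\varsigma$ and has

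$$\Gamma=I-\tau\varsigma\,e_1e_2^\top,\qquad\theta=\big(\Delta,\ \varsigma\sqrt{1-\Delta^2}\big).$$

Every user prefers $e_1$. However, $\mathbb E[x\mid z]=z$ and $\mathbb E[y\mid z]=(\Delta-\tau\sqrt{1-\Delta^2})\,e_1^\top z$. For $\tau=1/2$ and $\Delta=1/4$, these are the moment equations of a constant-effect model whose best treatment is $-e_1$. Two-stage least squares converges to that model under every nonsingular design.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $B_r$ for the centered ball of radius $r$. Let $K(a)=(1+a)/(1-a)$. For $0\le\sigma\le\tau$,

$$s=\frac{\tau-\sigma}{1-\sigma\tau}\quad\Longleftrightarrow\quad K(\sigma)K(s)=K(\tau). \tag{2}$$

## 2 Estimators and Inference

We first ask which average effects the data determine. We then give a family of estimators that trades bias against sample size.

### 2.1 Estimands

Call a population *regular* if its type has a continuous, positive density on a bounded open set $\mathcal O_1\times\mathcal O_2$ that carries all its mass. Here $\mathcal O_1$ is a connected set of pairs $(\Gamma,\eta)$ on whose closure $\Gamma$ is invertible, and $\mathcal O_2$ is a set of pairs $(\theta,\varepsilon)$. Both sets may be arbitrarily small. Define

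$$\theta^\star=\frac{\mathbb E[\theta/|\det\Gamma|]}{\mathbb E[1/|\det\Gamma|]}.$$

**Theorem 1.**

(a) *Suppose the types lie in a compact set on which $\Gamma$ is invertible. Then the laws of $(x,y)$, for $z$ in any nonempty open set, determine $\theta^\star$.*

(b) *Let $P$ be regular with $y=x^\top\theta+\varepsilon$. Let $\omega(\Gamma,\eta)$ be integrable, and let $c,c'\in\mathbb R^d$ be linearly independent. Consider all type distributions on $\mathcal O_1\times\mathcal O_2$ that share with $P$ the law of $(\Gamma,\eta)$ and, for every $z\in\mathbb R^d$, the law of $(x,y)$. If they all have the same values of $\mathbb E[\omega\,c^\top\theta]$ and $\mathbb E[\omega\,c'^\top\theta]$, then $\omega$ is almost everywhere a constant multiple of $1/|\det\Gamma|$.*

So comparing three non-collinear treatments on a common population forces the weights. This holds even if the weights may be negative or may depend on the law of the first stage. The LATE favors responsive users, whereas $\theta^\star$ favors unresponsive ones. The proof is in Appendix C.1.

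### 2.2 Estimators

Our estimators draw encouragements uniformly at random and keep only some of the users.

**Lemma 2.** *Let an invertible matrix $H$ and a vector $h$ be functions of the type. Draw $z$ uniformly from a set $\mathcal D$, put $q=H^\top z+h$, and keep the user if $\|q\|\le r$. Suppose $\{z:\|H^\top z+h\|\le r\}\subseteq\mathcal D$ for every type. Then*

$$\mathbb P(\text{keep}\mid U)=\frac{\operatorname{vol}B_r}{|\det H|\operatorname{vol}\mathcal D},\qquad \frac{d+2}{r^2}\,\mathbb E[q\,y\mid U,\text{keep}]=H^{-1}\Gamma\theta.$$

*Among kept users, $q$ is uniform on $B_r$ and independent of the type.*

**Case 1: $q=z$.** This is the reduced-form regression, which has the same target as the oracle IV estimator of [1] with first stage $I$. Its mean is $\mathbb E[\Gamma\theta]$, which is within $\tau$ of $\mathbb E[\theta]$.

**Case 2: $q=x$.** Kept users now receive a treatment that is independent of their type. They form a true randomized trial on a reweighted population, and the mean is $\theta^\star$.

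To interpolate between the two, fix $\sigma\in[0,\tau]$, define $s$ by (2), and set

$$q=z+\frac\sigma\tau(x-z),\qquad H=I+\frac\sigma\tau(\Gamma-I),\qquad\mathcal D=B_R,\qquad r=(1-\sigma)R-1.$$

From the first $n$ kept users, form

$$\widehat\theta(\sigma)=\frac{(1+s\sigma)(d+2)}{nr^2}\sum_{i=1}^nq_iy_i. \tag{3}$$

Its target is the convex average $\bar\theta(\sigma)=\mathbb E[\theta/|\det H|]\big/\mathbb E[1/|\det H|]$.

### 2.3 Confidence Intervals

**Lemma 3.** *Let $P\in\mathcal P(\tau)$ and $R\ge2d/(1-\tau)$. With probability at least $1-\delta$,*

$$\|\widehat\theta(\sigma)-\bar\theta(\sigma)\|\le s+\frac{27d}{1-\tau}\cdot\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}.$$

*The expected number of users observed is at most $2nK(\sigma)^d$.*

The proofs of both lemmas are in Appendix C. By (2), the heterogeneity $K(\tau)$ splits into two factors. The factor $K(\sigma)$ is removed by discarding users, at cost $K(\sigma)^d$. The factor $K(s)$ remains and causes a bias of at most $s$. We next show that no algorithm achieves a better exchange.

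## 3 Adaptive Experimental Design Algorithms

### 3.1 Known Nominal Structural Model

> **Algorithm 1** (input $\mathcal W,\tau,\Delta\le\tau,\delta$)
>
> 1. Set $s=\Delta-\Delta(1-\tau)/d$ and define $\sigma$ by (2).
> 2. Set $n=\big\lceil(54d)^2(1+\sqrt{2\log(1/\delta)})^2(1-\tau)^{-2}(\Delta-s)^{-2}\big\rceil$.
> 3. Draw encouragements uniformly from $B_R$ until $n$ users are kept, and compute (3).
> 4. Return $\arg\max_{w\in\mathcal W}w^\top\widehat\theta(\sigma)$.

**Sample Complexity Guarantee.** The hardness of the problem is governed by

$$\Lambda=\frac{K(\tau)}{K(\Delta)}=\frac{1+\tau}{1-\tau}\cdot\frac{1-\Delta}{1+\Delta}.$$

**Theorem 4.** *Let $d\ge6$, $0<\Delta\le\tau<1$, $\delta\le1/4$ and $R\ge2d/(1-\tau)$. For an absolute constant $C$,*

$$\frac{\Lambda^{d-5}}{48d^2}\cdot\frac{\log(1/\delta)}{\Delta^2}\ \le\ N^\star\ \le\ \frac{Cd^4\Lambda^d}{(1-\tau)^4}\cdot\frac{\log(1/\delta)}{\Delta^2}.$$

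*Algorithm 1 attains the upper bound for every $\mathcal W$. The lower bound holds for every two-element $\mathcal W$. It holds even if encouragements are unbounded, the law of $\Gamma$ is known, $\eta=0$, $\varepsilon=0$, and one treatment is promised to be $\Delta$-dominated.*

The lower bound is proved in Appendix B and the upper bound in Appendix D. A $(\tau,\delta)$-PAC algorithm is also $(\Delta,\delta)$-PAC for $\Delta>\tau$, so we obtain the rate at all margins.

**Corollary 5.** *Fix $\tau,\Delta\in(0,1)$ and $\delta\le1/4$, and let $R\ge2d/(1-\tau)$. Then*

$$\lim_{d\to\infty}\frac{\log N^\star}d=2\max\{\operatorname{artanh}\tau-\operatorname{artanh}\Delta,\ 0\}.$$

The threshold $\Delta=\tau$ is exactly the bias bound for IV regression in Case 1. Above it, IV regression suffices. Below it, every method needs exponentially many users. Algorithm 1 uses a fixed design, so choosing encouragements adaptively cannot improve the rate when the nominal first stage is known.

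**Lower bound.** The hard instances for Theorem 4 have noisy outcomes. The threshold is the same without noise.

**Theorem 6.** *For $0<\Delta<\tau<1$, there is $c=c(\tau,\Delta)>0$ with the following property. Let $|\mathcal W|=2$ and $\delta\le1/4$, and allow unbounded encouragements. Any algorithm that is $(\Delta,\delta)$-PAC on the populations in $\mathcal P(\tau)$ with $x=\Gamma^\top z$ and $y=x^\top\theta$ has $\mathbb E[T]\ge e^{c(d-1)}/16$ on one of them.*

**Remark 1.** For the unweighted average $\mathbb E[\theta]$, even unlimited data do not help. For each $\Delta<\tau$, Appendix B.2 gives two observationally identical populations whose average effects are at least $2\Delta-6\Lambda^{-(d-5)}$ apart. As $d\to\infty$, the smallest possible worst-case error for $\mathbb E[\theta]$ therefore tends to $\tau$.

### 3.2 Fully Unknown Structural Model

We now drop the nominal first stage and assume only that users respond with comparable strength.

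**Assumption 2.** For a known $\kappa\ge1$, any two types satisfy $\|\Gamma^\top z\|\le\kappa\|\Gamma'^\top z\|$ for all $z$. All singular values of $\Gamma$ lie in a known interval $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$.

A constant first stage has $\kappa=1$. No monotonicity is required, and $\mathbb E[\Gamma]$ may even be zero. The difficulty is that a design of the wrong shape discards exponentially more users than necessary. The algorithm therefore first learns the shape from $G=\mathbb E[\Gamma\Gamma^\top]$.

> **Algorithm 2** (input $\mathcal W,\kappa,\gamma_{\min},\gamma_{\max},\delta$)
>
> 1. Let $n_0=\lceil512d^4(\gamma_{\max}/\gamma_{\min})^4\log(8d^2/\delta)\rceil$. For each $i\le j$ and $a,b\in\{\pm1\}$, play $\frac R2(ae_i+be_j)$ on $n_0$ users. Set $\widehat G_{ij}=\widehat G_{ji}=(2R^2n_0)^{-1}\sum ab\|x\|^2$, summing over these $4n_0$ users. Stop with an arbitrary answer unless $\widehat G\succeq\gamma_{\min}^2I/4$.
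> 2. Set $\rho=\gamma_{\min}R/2$ and $r=(1-\frac1{4d})\rho/\kappa$. From now on, play $z=\widehat G^{-1/2}u$ with $u$ uniform on $B_\rho$, and keep users with $\|x\|\le r$.
> 3. In phase $k=1,2,\dots$, collect $n_k=\lceil64d^24^k(1+\sqrt{2\log(4k^2/\delta)})^2\rceil$ kept users and set $\widehat\theta_k=\frac{d+2}{n_kr^2}\sum xy$. Eliminate $w$ if some remaining $w'$ has $(w'-w)^\top\widehat\theta_k>2^{-k}\|w'-w\|$. Stop when one treatment remains.

**Theorem 7.** *Suppose Assumptions 1 and 2 hold and $R\ge16d\kappa/\gamma_{\min}$. Let $w^\star$ be the unique maximizer of $w^\top\theta^\star$, and let $\Delta_\star=\min_{w\ne w^\star}(w^\star-w)^\top\theta^\star/\|w^\star-w\|$. With probability at least $1-\delta$, Algorithm 2 returns $w^\star$ after observing*

$$O\left(\frac{\kappa^dd^2}{\Delta_\star^2}\log\frac{\log(4/\Delta_\star)}\delta+d^6\frac{\gamma_{\max}^4}{\gamma_{\min}^4}\log\frac d\delta\right)$$

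*users.*

The proof is in Appendix E. If one treatment is best for every user, it is $w^\star$.

**Remark 2.** The base $\kappa$ cannot be lowered. The hard instances for Theorem 4 satisfy Assumption 2 with $\kappa=K(\tau)$ and have $\Delta_\star\ge\Delta$, and $\Lambda\to\kappa$ as $\Delta\to0$.

## 4 Conclusion

Encouragement designs can find good treatments without constant effects. The cost is a factor $\Lambda^d$, which is modest for a few treatments and unavoidable for many.

Our algorithms need a linear first stage and encouragements that range over a ball large enough to overcome each user's baseline take-up. They do not cover one-hot compliance with finitely many encouragements. The polynomial factors in Theorem 4, the exact rate for noiseless outcomes, and the sample complexity under a narrow range of encouragements remain open.

# Appendix

## A Related Works

Pure exploration in linear bandits was developed in [9, 10] and extended to confounded feedback in [1]. Our elimination step follows this line. Bandits with noncompliance are also studied in [11, 13], and adaptive estimation of an average effect with a binary instrument in [12]. To our knowledge, no earlier work gives the sample complexity of selecting among multivariate treatments when both stages are heterogeneous and dependent.

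In econometrics, two-stage least squares recovers the average effect when the first stage is homogeneous [7]. Masten and Torgovitsky [8] allow several endogenous variables, each driven by a scalar unobservable, which excludes general random matrices $\Gamma$. With unrestricted random coefficients, their joint law is not identified [5, 6]. Masten [5] nevertheless identifies the marginal law of the coefficient on a single endogenous variable, and Escanciano [15] shows that its mean can be irregularly identified. Theorem 1 shows that the multivariate case is different, because the unweighted mean is lost. For discrete treatments, [3, 4] study when two-stage least squares has a causal interpretation, and [14] designs multi-arm trials that target local effects.

Several of our tools are borrowed. Integrating over instruments with large support to produce a Jacobian determinant is known in simultaneous equations models [16]. The blend $q$ of instrument and treatment is the instrument of Theil's $k$-class estimators [17], which we also use to select users. The differential operators in Appendix C.1 are those of John's equations in integral geometry [18]. Appendix B.4 uses the fact that random coefficient regressions reveal only certain sums of covariances, which underlies the non-identification results of [5, 6]. The change-of-measure argument is standard [19].

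## B Proofs of the Lower Bounds

We use the classical fact that Möbius maps preserve contractions. If $\|E\|\le1$ and $|a|<1$, then

$$\|(E+aI)(I+aE)^{-1}\|\le1. \tag{4}$$

Indeed, $\|(I+aE)u\|^2-\|(E+aI)u\|^2=(1-a^2)(\|u\|^2-\|Eu\|^2)\ge0$ for every $u$.

The model is invariant under a common rotation of $z$, $x$ and $\theta$. We may therefore assume that the two treatments differ by a multiple of $e_1$.

### B.1 A cancellation identity

Let $d\ge6$ be even, and put $m=d-2$ and $b=\sqrt{1-\Delta^2}$. Fix a skew-symmetric matrix $J_0$ that vanishes on $e_1,e_2$ and is orthogonal on their orthogonal complement. Such a matrix exists because $m$ is even. Let $O$ be Haar distributed on the orthogonal matrices fixing $e_1$, and set

$$\nu=Oe_2,\qquad J=OJ_0O^\top,\qquad\Pi=I-e_1e_1^\top-\nu\nu^\top,\qquad v=\Delta e_1+b\nu.$$

For $\lambda^2\le\varrho\le1$, define

$$M_{\lambda,\varrho}=-ve_1^\top+\lambda\Pi+\sqrt{\varrho-\lambda^2}\,J.$$

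For any $q$, the vectors $v$, $\Pi q$ and $Jq$ are orthogonal, with $\|v\|=1$ and $\|Jq\|=\|\Pi q\|$. Writing $q_1=e_1^\top q$, we get

$$\|M_{\lambda,\varrho}q\|^2=q_1^2+\varrho\|\Pi q\|^2\le\|q\|^2. \tag{5}$$

**Lemma 8.** *For every $q\in\mathbb R^d$ and every continuous $f:\mathbb R^d\to\mathbb R$,*

$$\int_{-1}^1\mathbb E\big[(\nu^\top q)f(M_{\lambda,1}q)\big]d\lambda+\int_{-1}^1|\lambda|^{m-4}\,\mathbb E\big[(\lambda^2\nu^\top q+\lambda bq_1)f(M_{\lambda,\lambda^2}q)\big]d\lambda=0.$$

*Proof.* By continuity and scaling, assume $q=q_1e_1+u$ for a unit vector $u\perp e_1$. Put $\xi=\nu^\top u$, $A=1-\xi^2$ and $a=bq_1$. Since $\nu$ is uniform on the unit sphere of an $(m+1)$-dimensional space, $\xi$ has density proportional to $A^{(m-2)/2}$ on $[-1,1]$.

We have $\|\Pi q\|^2=A$. Hence $p=M_{\lambda,\varrho}q$ satisfies

$$e_1^\top p=-\Delta q_1,\qquad u^\top p=\lambda A-a\xi=:S_1,\qquad\|p\|^2-q_1^2=\varrho A=:S_2.$$

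Multiplying $O$ on the left by an orthogonal map that fixes $e_1$ and $u$ preserves the law of $O$ and the value of $\xi$, and it applies that map to $p$. We may therefore replace $f$ by its average over these maps. Then $f(p)=F(S_1,S_2)$ for a continuous $F$ on a compact set. By uniform approximation, we may take $F$ to be a polynomial.

On the region $\Omega=\{(\xi,\lambda,\varrho):|\xi|\le1,\ \lambda^2\le\varrho\le1\}$, consider the polynomial vector field

$$X=W\cdot\big(A,\ a+2\lambda\xi,\ 2\varrho\xi\big),\qquad W=A^{(m-2)/2}\varrho^{(m-4)/2}.$$

Direct differentiation gives

$$\begin{aligned}
\operatorname{div}X&=W[-m\xi+2\xi+(m-2)\xi]=0,\\
X\cdot\nabla S_1&=W[-A(a+2\lambda\xi)+(a+2\lambda\xi)A]=0,\\
X\cdot\nabla S_2&=W[-2\varrho\xi A+2\varrho\xi A]=0.
\end{aligned}$$

So $F(S_1,S_2)X$ is divergence free, and its total flux out of $\Omega$ is zero. The boundary has three parts.

- On $\xi=\pm1$, the field vanishes.
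- On $\varrho=1$, the flux element is $2\xi FA^{(m-2)/2}\,d\xi\,d\lambda$.
- On $\varrho=\lambda^2$, the outward area vector is $(0,2\lambda,-1)\,d\xi\,d\lambda$. The flux element is $2(\lambda^2\xi+\lambda a)|\lambda|^{m-4}FA^{(m-2)/2}\,d\xi\,d\lambda$.

Up to a common positive constant, the last two fluxes are the two integrals in the lemma. ∎

### B.2 A population whose effects are invisible

**Lemma 9.** *Let $d\ge6$ and $0<\Delta\le\tau<1$. There are a law $P_0$ of $(\Gamma,\theta)$ and an event $\mathcal B$ such that:*

1. *$\|\Gamma-I\|\le\tau$ and $\|\theta\|=1$ almost surely;*
2. *$e_1^\top\theta\ge\Delta$ outside $\mathcal B$;*
3. *for every $z\in\mathbb R^d$, the vector $x=\Gamma^\top z$ satisfies $\mathbb E[x^\top\theta\mid x]=0$;*
4. *$P_0(\mathcal B)\le\sqrt2\,\Lambda^{-(d-5)}$.*

*Proof.* Suppose first that $d$ is even. Let $\ell(\lambda)=\|e_1+\lambda v\|=\sqrt{1+2\lambda\Delta+\lambda^2}$. Define a finite measure $Q$ on pairs $(M,\theta)$ as the sum of two groups. In each group, $O$ is Haar distributed and $\lambda$ ranges over $[-1,1]$.

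| Group | $M$ | $\theta$ | Weight |
|---|---|---|---|
| I | $M_{\lambda,1}$ | $v$ | $d\lambda$ |
| II | $M_{\lambda,\lambda^2}$ | $\operatorname{sgn}(\lambda)(e_1+\lambda v)/\ell(\lambda)$ | $\lvert\lambda\rvert^{m-3}\ell(\lambda)\,d\lambda$ |

Choose $\sigma$ with $K(\sigma)=\Lambda$. By (2), $\tau-\sigma=(1-\sigma\tau)\Delta$. Set

$$\Gamma^\top=I+\tau(M-\sigma I)(I-\sigma M)^{-1}=(1-\sigma\tau)(I+\Delta M)(I-\sigma M)^{-1}.$$

Let $P_0$ be the probability measure proportional to $Q/\det(I-\sigma M)$. The determinant is positive because $\|\sigma M\|<1$. Let $\mathcal B$ be the part of group II with $\lambda<0$.

*Property 1* follows from (4) and (5).

*Property 2.* In group I, $e_1^\top\theta=\Delta$. In group II with $\lambda>0$,

$$e_1^\top\theta=\frac{1+\lambda\Delta}{\ell(\lambda)}\ge\frac{1+\lambda\Delta}{1+\lambda}\ge\Delta.$$

*Property 3.* Since $M^\top v=-e_1$ and $M^\top e_1=-\Delta e_1$, we have

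$$(I+\Delta M^\top)v=b\nu,\qquad(I+\Delta M^\top)e_1=b^2e_1.$$

In group II, the weight times $\theta$ is $|\lambda|^{m-4}(\lambda e_1+\lambda^2v)\,d\lambda$. Multiplying Lemma 8 by $b$ therefore gives, for all $q$ and all continuous $f$,

$$\int f(Mq)\ \theta^\top(I+\Delta M)q\ dQ=0. \tag{6}$$

Let $\varphi,\psi$ be continuous, with $\varphi$ compactly supported. For each $M$, substitute $z=(I-\sigma M)q$. Then $x=(1-\sigma\tau)(I+\Delta M)q$, and the Jacobian cancels the determinant in $P_0$. Thus $\int\varphi(z)\,\mathbb E_{P_0}[\psi(x)x^\top\theta]\,dz$ is a constant multiple of

$$\int\!\!\int\varphi(q-\sigma Mq)\ \psi\big((1-\sigma\tau)(q+\Delta Mq)\big)\ \theta^\top(I+\Delta M)q\ dQ\,dq.$$

For fixed $q$, the first two factors form a continuous function of $Mq$, so the inner integral vanishes by (6). Since $\varphi$ is arbitrary and $\mathbb E_{P_0}[\psi(x)x^\top\theta]$ is continuous in $z$, this expectation is zero for every $z$. As $\psi$ is arbitrary, Property 3 follows.

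*Property 4.* In group II, $\det(I-\sigma M)=(1+\sigma\Delta)(1-\sigma\lambda)^m$. For $\lambda\in[0,1]$, we have $\ell(-\lambda)\le\sqrt2$ and $\ell(\lambda)\ge1$. Comparing the two halves of group II gives

$$P_0(\mathcal B)\le\sqrt2\,\frac{\int_0^1\lambda^{m-3}(1+\sigma\lambda)^{-m}d\lambda}{\int_0^1\lambda^{m-3}(1-\sigma\lambda)^{-m}d\lambda}\le\sqrt2\,\frac{\int_0^1\lambda^{m-3}(1+\sigma\lambda)^{-(m-1)}d\lambda}{\int_0^1\lambda^{m-3}(1-\sigma\lambda)^{-(m-1)}d\lambda}.$$

The last integrands have antiderivatives $(\lambda/(1\pm\sigma\lambda))^{m-2}/(m-2)$. The right side therefore equals $\sqrt2K(\sigma)^{-(m-2)}=\sqrt2\Lambda^{-(d-4)}$.

If $d$ is odd, carry out the construction in dimension $d-1$. Then append a coordinate on which $\Gamma$ is the identity and $\theta$ is zero. ∎

Given $(\Gamma,\theta)$, we complete the instance with $\eta=0$, $\varepsilon=0$ and the outcome law

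$$\mathbb P\big(y=\pm2\|x\|\ \big|\ U,x\big)=\frac12\pm\frac{x^\top\theta}{4\|x\|}, \tag{7}$$

with $y=0$ if $x=0$. This satisfies (1) and Assumption 1.

Under $P_0$, the sign of $y$ is fair given $x$, and it stays fair if $\theta$ is replaced by $-\theta$. Also $\mathbb E[e_1^\top\theta]\ge\Delta-2P_0(\mathcal B)$. This proves Remark 1.

### B.3 Proof of the lower bound in Theorem 4

Apply Lemma 9 with a margin $\Delta_0\in[\Delta,\tau]$ to be chosen. Write $\Lambda_0=K(\tau)/K(\Delta_0)$ and $\alpha=\Delta/\Delta_0$. Let $\theta^+$ equal $\theta$ outside $\mathcal B$ and $e_1$ on $\mathcal B$.

Let $P_+$ and $P_-$ have the first stage of $P_0$, effect vectors $\alpha\theta^+$ and $-\alpha\theta^+$, and outcomes (7). Both belong to $\mathcal P(\tau)$. One treatment is $\Delta$-dominated under $P_+$, and the other is $\Delta$-dominated under $P_-$.

The choice $z=0$ reveals nothing, so fix $z\ne0$. The law of $x$ is the same under both populations. Given $x$, the sign of $y$ has mean $\pm\alpha\mu(x)$, where

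$$\mu(x)=\frac{\mathbb E[x^\top\theta^+\mid x]}{2\|x\|}=\frac{\mathbb E[x^\top(\theta^+-\theta)\mid x]}{2\|x\|}.$$

The second equality is Property 3. The first expression gives $|\mu|\le1/2$, and the second gives $|\mu|\le P_0(\mathcal B\mid x)$. For $|a|\le1/2$, we have $a\log K(a)\le2a^2\log3$. The Kullback–Leibler divergence between the two laws of $(x,y)$ is therefore

$$\mathbb E[\alpha\mu\log K(\alpha\mu)]\le\alpha^2P_0(\mathcal B)\log3\le2\alpha^2\Lambda_0^{-(d-5)}.$$

If this divergence is at most $D$ for every $z$, the chain rule bounds the divergence between the two stopped transcripts by $D\,\mathbb E_{P_+}[T]$. Data processing, as in [19, Lemma 1], then shows that any algorithm erring with probability at most $\delta\le1/4$ on each population satisfies

$$D\,\mathbb E_{P_+}[T]\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta. \tag{8}$$

Consequently,

$$\mathbb E_{P_+}[T]\ge\frac{\Delta_0^2}{6\Delta^2}\,\Lambda_0^{d-5}\log\frac1\delta.$$

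Note that $K(1/d)^{d-5}\le e^2<8$. If $\tau\ge1/d$, choose $\Delta_0=\max\{\Delta,1/d\}$. Then $\Lambda_0^{d-5}\ge\Lambda^{d-5}/8$, which gives the claim.

If $\tau<1/d$, then $\Lambda^{d-5}<8$. In this case use instead $\Gamma=I$ and $\theta=\pm\Delta e_1$, with outcomes (7). The divergence is at most $\Delta^2$, and (8) gives the claim. ∎

### B.4 Proof of Theorem 6

Choose $\rho>0$ with $\Delta/\tau<\rho^2<1$, and put $\beta=\rho\sqrt{1-\tau^2}$. Let $g\in\mathbb R$ and $h\in\mathbb R^{d-1}$ have independent $\mathcal N(0,1/(d-1))$ entries. Define two laws of $(\Gamma,\theta)$ by

$$\Gamma=\begin{pmatrix}1-\tau^2&\tau\beta h^\top\\0&(1+\tau\beta g)I\end{pmatrix},\qquad\Gamma\theta=\pm\beta\begin{pmatrix}g\\-h\end{pmatrix}.$$

For $z=(a,u)\in\mathbb R\times\mathbb R^{d-1}$,

$$x=\big((1-\tau^2)a,\ u+\tau\beta(ah+gu)\big),\qquad y=\pm\beta(ag-u^\top h).$$

These are jointly Gaussian and uncorrelated, and $y$ is centered. Both signs therefore give the same law of $(x,y)$ for every $z$.

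The quantities $e_1^\top\theta$ and $\|\theta\|$ depend only on $(g,\|h\|)$, through functions that do not involve $d$. The same is true of the bound

$$\|\Gamma-I\|\le\tau\sqrt{\tau^2+\beta^2\|h\|^2}+\tau\beta|g|.$$

At $(g,\|h\|)=(0,1)$, this bound is less than $\tau$, and

$$\pm e_1^\top\theta=\rho^2\tau>\Delta,\qquad\|\theta\|^2=\rho^4\tau^2+\rho^2(1-\tau^2)<1.$$

By continuity, all three inequalities hold on the event $\{|g|\le\gamma,\ |\|h\|^2-1|\le\gamma\}$ for some $\gamma=\gamma(\tau,\Delta)\in(0,1)$. By Gaussian and chi-square tail bounds, this event fails with probability at most $4e^{-c(d-1)}$, where $c=\gamma^2/8$.

Condition both laws on this event. We obtain populations $P_\pm\in\mathcal P(\tau)$ under which opposite treatments are $\Delta$-dominated. For every $z$, their observation laws are within total variation distance $8e^{-c(d-1)}$.

Couple the two runs of the algorithm one step at a time. They separate before stopping with probability at most $8e^{-c(d-1)}\mathbb E_{P_+}[T]$. Their answers must differ with probability at least $1-2\delta\ge1/2$, which proves the bound. ∎

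## C Proofs for the Estimand and the Confidence Interval

### C.1 Proof of Theorem 1

**Part (a).** For every polynomial $f$, both $\mathbb E[f(x)\mid z]$ and $\mathbb E[f(x)y\mid z]$ are polynomials in $z$. Their values on an open set determine them on $\mathbb R^d$. For each $z$ the vector $x$ is bounded, so these moments determine the law of $x$ and the conditional mean of $y$ given $x$. Changing variables from $z$ to $x$ for each type gives

$$\int\mathbb P(x\in B_1\mid z)\,dz=\operatorname{vol}(B_1)\,\mathbb E\frac1{|\det\Gamma|},\qquad\int\mathbb E[\mathbf 1_{\{x\in B_1\}}xy\mid z]\,dz=\frac{\operatorname{vol}(B_1)}{d+2}\,\mathbb E\frac\theta{|\det\Gamma|}.$$

Together these determine $\theta^\star$.

**Part (b).** Reparametrize types smoothly by the $(d+1)\times(d+1)$ matrix

$$A=\begin{pmatrix}\Gamma&\Gamma\theta\\\eta^\top&\eta^\top\theta+\varepsilon\end{pmatrix},\qquad\text{so that}\quad(x^\top,y)=\bar z^\top A,\quad\bar z=(z,1).$$

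The matrix $A$ has a continuous, positive density $p$ on an open set. Write $\partial_{ij}=\partial/\partial A_{ij}$.

*Step 1: unobservable perturbations.* Take a smooth $\phi$ with compact support in this open set. For $i,l\le d+1$ and $j\le d$, let

$$\chi=(\partial_{ij}\partial_{l,d+1}-\partial_{lj}\partial_{i,d+1})\phi.$$

At any rank-one matrix $\bar z\zeta^\top$, the Fourier transform of $\chi$ has the factor $\bar z_i\zeta_j\bar z_l\zeta_{d+1}-\bar z_l\zeta_j\bar z_i\zeta_{d+1}=0$. For small $|t|$, the function $p+t\chi$ is thus a density under which $\bar z^\top A$ has the same law as under $p$, for every $z$. The law of $(\Gamma,\eta)$ is also unchanged, because $\chi$ integrates to zero over the last column. By hypothesis,

$$\int\omega\,(c^\top\theta)\,\chi\,dA=0.$$

*Step 2: differential equations for $\omega$.* Let $u=\Gamma^{-\top}c$ and $u_{d+1}=0$, so that $c^\top\theta=\sum_lu_lA_{l,d+1}$. Take $\phi$ to be the product of a test function of $(\Gamma,\eta)$ and a test function of the last column with integral one, both with small support. Integrating by parts in the last column gives

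$$\partial_{ij}(\omega u_l)=\partial_{lj}(\omega u_i) \tag{9}$$

in the sense of distributions. This holds near every point of $\mathcal O_1$, and hence on $\mathcal O_1$. Take $i=d+1$. Since $u$ is nonzero and does not depend on $\eta$, all derivatives of $\omega$ in $\eta$ vanish.

*Step 3: solving the equations.* For $i,l,j\le d$, we have $\partial_{ij}u_l=-u_i(\Gamma^{-1})_{jl}$ and $\partial_{ij}\log|\det\Gamma|=(\Gamma^{-1})_{ji}$. Therefore

$$\partial_{ij}\frac{u_l}{|\det\Gamma|}=-\frac{u_i(\Gamma^{-1})_{jl}+u_l(\Gamma^{-1})_{ji}}{|\det\Gamma|},$$

which is symmetric in $i$ and $l$. With $g=\omega|\det\Gamma|$, equation (9) becomes $u_l\partial_{ij}g=u_i\partial_{lj}g$.

Multiply by $u_l/\|u\|^2$ and sum over $l$. This shows that the vector of distributions $D_j=(\partial_{ij}g)_{i\le d}$ satisfies $D_j=\Pi_uD_j$, where $\Pi_u$ is the orthogonal projection onto $u$. The same holds for $u'=\Gamma^{-\top}c'$, so $(I-\Pi_u\Pi_{u'})D_j=0$.

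The vectors $u$ and $u'$ are never parallel, so $I-\Pi_u\Pi_{u'}$ has a smooth inverse and $D_j=0$. All derivatives of $g$ now vanish on the connected set $\mathcal O_1$. Hence $g$ is constant almost everywhere. ∎

### C.2 Proof of Lemma 2

Given the type, $z\mapsto q$ is an affine bijection with Jacobian $|\det H|$, and the preimage of $B_r$ lies in $\mathcal D$. This gives the probability of keeping the user. It also shows that, given the type and that the user is kept, $q$ is uniform on $B_r$.

The conditional mean of $y$ is $q^\top H^{-1}\Gamma\theta$ plus a term that depends only on the type. The uniform law on $B_r$ has mean zero and covariance $r^2I/(d+2)$, which gives the second formula. ∎

### C.3 Proof of Lemma 3

**Number of users.** Write $\Gamma=I+\tau E$ with $\|E\|\le1$. Then $H=I+\sigma E$ has singular values in $[1-\sigma,1+\sigma]$, and $q=H^\top z+(\sigma/\tau)\eta$. If $\|q\|\le r$, then $\|z\|\le(r+1)/(1-\sigma)=R$, so Lemma 2 applies. The condition on $R$ gives $r\ge(1-\frac1{2d})(1-\sigma)R$. Each user is therefore kept with probability at least

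$$\frac{(r/R)^d}{(1+\sigma)^d}\ge\frac12K(\sigma)^{-d}.$$

**Bias.** By (2), $\sigma+s=\tau(1+s\sigma)$. Hence $(1+s\sigma)\Gamma=H+s(E+\sigma I)$, and

$$(1+s\sigma)H^{-1}\Gamma=I+s(I+\sigma E)^{-1}(E+\sigma I).$$

The last two factors commute, so by (4) this matrix is within $s$ of the identity. By Lemma 2, kept users follow $P$ reweighted by $1/|\det H|$, and so $\|\mathbb E\widehat\theta(\sigma)-\bar\theta(\sigma)\|\le s$.

**Deviation.** Let $\bar V$ be the average of $n$ i.i.d. vectors of norm at most $L$. Then $\mathbb E\|\bar V-\mathbb E\bar V\|\le L/\sqrt n$. By the bounded differences inequality, with probability at least $1-\delta$,

$$\|\bar V-\mathbb E\bar V\|\le L\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n. \tag{10}$$

The kept observations are i.i.d. Since $R\ge4$, we have $|y|\le4R+4\le5R$. Also $r\ge\frac34(1-\tau)R$. The vectors averaged in (3) therefore have norm at most $10(d+2)R/r\le27d/(1-\tau)$. ∎

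## D Proof of Sample Complexity with a Known Nominal Model

We prove the upper bound in Theorem 4. By Lemma 3 and the choice of $n$, with probability at least $1-\delta$,

$$\|\widehat\theta(\sigma)-\bar\theta(\sigma)\|\le s+(\Delta-s)/2<\Delta.$$

Suppose $w$ is $\Delta$-dominated by $w'$. Since $\bar\theta(\sigma)$ is a convex average of effect vectors, $(w'-w)^\top\bar\theta(\sigma)\ge\Delta\|w'-w\|$. On the event above, $(w'-w)^\top\widehat\theta(\sigma)>0$, so $w$ is not returned. Thus Algorithm 1 is $(\Delta,\delta)$-PAC.

To count users, note that

$$\log\frac{K(\Delta)}{K(s)}\le\frac{2(\Delta-s)}{1-\Delta^2}=\frac{2\Delta}{1+\Delta}\cdot\frac{1-\tau}{1-\Delta}\cdot\frac1d\le\frac1d.$$

By (2), $K(\sigma)^d\le e\Lambda^d$, and Lemma 3 gives $\mathbb E[T]\le2en\Lambda^d$. Finally, $n=O\big(d^4(1-\tau)^{-4}\Delta^{-2}\log(1/\delta)\big)$. ∎

## E Proof of Sample Complexity with an Unknown Model

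We prove Theorem 7 in three parts.

**Part 1: estimating $G$.** We have

$$\mathbb E[\|x\|^2\mid z]=z^\top Gz+2z^\top\mathbb E[\Gamma\eta]+\mathbb E\|\eta\|^2.$$

Over one block of four encouragements, the statistic $(2R^2)^{-1}\sum ab\|x\|^2$ therefore has mean $G_{ij}$. Since $\|x\|\le2\gamma_{\max}R$, it is at most $4\gamma_{\max}^2$ in absolute value. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$, every entry of $\widehat G-G$ is at most $\gamma_{\min}^2/(4d^2)$ in absolute value. As $G\succeq\gamma_{\min}^2I$, this implies

$$\big(1-\tfrac1{4d}\big)G\preceq\widehat G\preceq\big(1+\tfrac1{4d}\big)G. \tag{11}$$

Condition on a value of $\widehat G$ satisfying (11). The algorithm then passes the test in step 1, and all later encouragements lie in $B_R$.

**Part 2: the kept users.** As a function of $u$, the first stage is $\widetilde\Gamma=\widehat G^{-1/2}\Gamma$. Averaging Assumption 2 over one of the two types gives $G\preceq\kappa^2\Gamma\Gamma^\top$. By (11), every singular value of $\widetilde\Gamma$ is then at least $(1-\frac1{8d})/\kappa$.

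Since $\rho\ge8d\kappa$, we have $r+1\le(1-\frac1{8d})\rho/\kappa$. Thus $\|x\|\le r$ implies $\|u\|\le\rho$, and Lemma 2 applies with $q=x$. Among kept users, $(d+2)xy/r^2$ has mean $\theta^\star$. Its norm is at most $8d$ because $r\ge1$.

The map $S\mapsto(\det S)^{-1/2}$ is convex on positive definite matrices. By Jensen's inequality and (11), a user is kept with probability

$$\Big(\frac r\rho\Big)^d\,\mathbb E\big[\det(\widetilde\Gamma\widetilde\Gamma^\top)^{-1/2}\big]\ge\Big(\frac r\rho\Big)^d\det(\widehat G^{-1}G)^{-1/2}\ge\kappa^{-d}\big(1-\tfrac1{4d}\big)^{3d/2}\ge\frac{\kappa^{-d}}2.$$

**Part 3: elimination.** By (10), with probability at least $1-\sum_k\delta/(4k^2)\ge1-\delta/2$, we have $\|\widehat\theta_k-\theta^\star\|\le2^{-k}$ in every phase. On this event, $w^\star$ is never eliminated. Every other treatment is eliminated by phase $k^\star=\lfloor\log_2(4/\Delta_\star)\rfloor$, because $2\cdot2^{-k^\star}<\Delta_\star$. The number of kept users needed is at most

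$$n=\sum_{k\le k^\star}n_k=O\Big(\frac{d^2}{\Delta_\star^2}\log\frac{\log(4/\Delta_\star)}\delta\Big).$$

Among $\lceil4n\kappa^d\rceil$ users, the expected number kept is at least $2n$. By the Chernoff bound, fewer than $n$ are kept with probability at most $e^{-n/4}\le\delta/4$. The three failure probabilities sum to at most $\delta$, and step 1 uses at most $4d^2n_0$ further users. ∎
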